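\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, mathrsfs, fullpage}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\lprob}{\underline{\mathsf{P}}}
\newcommand{\uprob}{\overline{\mathsf{P}}}
\newcommand{\lPi}{\underline{\Pi}}
\newcommand{\uPi}{\overline{\Pi}}
\newcommand{\lGamma}{\underline{\Gamma}}
\newcommand{\cred}{\mathscr{C}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}

\title{A shortcut through Fisher's underworld: invulnerability, validity, and Dempster's rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
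Degrees of belief can be read as betting prices, so a statistician who reports them can be tested by betting. Martin (2023a) calls a method {\em invulnerable} if such bets never carry an expected loss. He shows that the generalized Bayes rule is invulnerable, and that invulnerability implies validity, which implies no sure-loss. His argument for the first claim rests on Walley's theory of jointly coherent conditional previsions. I prove it in a few lines, under the same hypotheses and without that theory, and include the rest of the chain. The same paper also asserts that a construction based on Dempster's rule is valid. That assertion is false, even in the paper's own example. Another short argument shows that the exact worst-case error rate at level $\alpha$ is $\alpha(1-\log\alpha)$.
\end{abstract}

\section{Introduction}
\label{S:intro}

The truth about a scientific unknown is seldom disclosed, so how can a statistician's statements about it be held to account? \citet{fisher1957} imagined a hierarchy of gamblers, each wagering on the success of the one before. \citet{martin2023} turned this picture into a criterion for {\em inferential models} (IMs), that is, rules that convert data into lower and upper probabilities. A scrutinizer offers the statistician bets that look attractive once the data are seen, and the IM is {\em invulnerable} if accepting them can't lose money on average. The central result of that paper, its Propositions~1--3, is that, for a conglomerable model,
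\begin{equation}
\label{eq:chain}
\begin{split}
\text{at least as cautious as generalized Bayes} & \implies \text{invulnerable} \\
& \implies \text{valid} \implies \text{no sure-loss}.
\end{split}
\end{equation}
I take \eqref{eq:chain} to be the main theorem, and my aim is to prove it, at full strength, more simply.

The weight of \eqref{eq:chain} is in the first implication. The only earlier proof I know is Martin's. It splits the statistician's payoff into three terms and handles the essential one with two results of \citet{walley1991}: Theorem~6.8.2, which makes generalized Bayes jointly coherent with a conglomerable model, and Property~8 of Section~6.3.5, a consequence of joint coherence. Neither the splitting nor these results are needed, because the scrutinizer's bet already has the form that appears in the definition of conglomerability. I do keep one idea from Walley's Section~6.8, namely, that only countably many data values have positive lower probability, and that updating is vacuous at all the others.

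After the definitions in Section~\ref{S:setup}, Section~\ref{S:inv} gives this proof. It also covers the different notion of invulnerability used in the recent revision of that paper \citep{martin2026}, which sets generalized Bayes aside, and it refutes a conjecture made there. Section~\ref{S:valid} completes the chain. The two arguments there are essentially Martin's, run forward rather than by contraposition. That generalized Bayes is valid was shown earlier in \citet[][Corollary~3]{martin2022}.

The remaining result in \citet{martin2023}, Proposition~4, says that combining a valid IM with a nested partial prior by Dempster's rule yields a valid IM. Previously, \citet[][Proposition~6]{martin2022} had obtained this for a restricted class of hypotheses. A reader might regard Proposition~4 as the main theorem instead. I don't prove it, because it's false. Section~\ref{S:balance} gives a counterexample and proves the best bound that holds under its assumptions.

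\section{Problem setup}
\label{S:setup}

\subsection{Model formulation}

The setting is that of \citet{martin2023}. The data $Y \in \YY$ and the unknown $\Theta \in \TT$ are described by a coherent lower prevision $\lprob$ on the gambles, i.e., the bounded functions on $\YY \times \TT$. Its conjugate is $\uprob(f) = -\lprob(-f)$, and events are identified with their indicators. The only fact about coherence that I use is the lower envelope theorem \citep[][Sec.~3.3.3]{walley1991}: the set $\cred$ of finitely additive expectations $\prob$ that dominate $\lprob$ is non-empty and
\begin{equation}
\label{eq:envelope}
\lprob(f) = \min_{\prob \in \cred} \prob(f) \quad \text{for every gamble $f$},
\end{equation}
with the minimum attained.

Write $B_y = \{y\} \times \TT$. The model is {\em conglomerable}, with respect to these slices, if for every gamble $g$ and every countable $S \subseteq \YY$,
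\begin{equation}
\label{eq:cong}
\lprob(1_{B_y} \, g) > 0 \; \text{ for all $y \in S$} \quad \implies \quad \lprob(1_{S \times \TT} \, g) \geq 0.
\end{equation}
For finite or empty $S$, this is automatic from \eqref{eq:envelope}.

\subsection{Statistical inference}

An IM assigns to each $y$ a coherent lower prevision $\lPi_y$ on $\TT$. Only its values on hypotheses $H \subseteq \TT$ matter below, and the upper probabilities are $\uPi_y(H) = 1 - \lPi_y(H^c)$. When $\prob(B_y) > 0$, put $\prob(H \mid y) = \prob(\{y\} \times H)/\prob(B_y)$. The {\em generalized Bayes IM} is given by
\begin{equation}
\label{eq:gb}
\lGamma_y(H) = \begin{cases} \min_{\prob \in \cred} \prob(H \mid y) & \text{if $\lprob(B_y) > 0$} \\ 1(H = \TT) & \text{if $\lprob(B_y) = 0$}. \end{cases}
\end{equation}
Nothing about $\lGamma_y$ will be used other than this formula.

\section{Invulnerability}
\label{S:inv}

Suppose the scrutinizer offers, at price $\beta$, a ticket worth one dollar if $\Theta \in H$. The statistician buys when $\lPi_y(H) > \beta$, so his net gain is
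\[ f^{H,\beta}(y,\theta) = \{ 1(\theta \in H) - \beta \} \, 1\{\lPi_y(H) > \beta\}. \]

\begin{defn}
\label{def:inv}
The IM is {\em invulnerable} if $\lprob(f^{H,\beta}) \geq 0$ for all $H \subseteq \TT$ and $\beta \in [0,1]$.
\end{defn}

\begin{prop}[invulnerability of generalized Bayes]
\label{prop:gb}
If the model is conglomerable, then every IM with $\lPi_y \leq \lGamma_y$ for all $y$ is invulnerable.
\end{prop}

\begin{proof}
Since $f^{\TT,\beta} \geq 0$, assume $H \neq \TT$. Write $f^{H,\beta} = 1_{S \times \TT} \, g$, where $S = \{y: \lPi_y(H) > \beta\}$ and $g(y,\theta) = 1(\theta \in H) - \beta$. If $y \in S$, then $\lGamma_y(H) > \beta \geq 0$, so the first case of \eqref{eq:gb} applies. Hence, for every $\prob \in \cred$, both factors in
\[ \prob(1_{B_y} \, g) = \prob(B_y) \, \{ \prob(H \mid y) - \beta \} \]
are positive. The minimum in \eqref{eq:envelope} is attained, so $\lprob(1_{B_y} \, g) > 0$. Also, $S$ is countable: a fixed $\prob \in \cred$ gives each of these slices positive mass, and at most $n$ of them can have mass $\geq 1/n$. Now \eqref{eq:cong} says that $\lprob(f^{H,\beta}) \geq 0$.
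\end{proof}

The saving comes from staying at the price $\beta$. The earlier proof first moves to the price $\lGamma_y(H)$, at which the bet on a slice has lower prevision exactly zero. Then \eqref{eq:cong} doesn't apply directly, and joint coherence is brought in. At the price actually paid, the strict inequality that triggers the purchase supplies the strict inequality that \eqref{eq:cong} asks for. Two further remarks describe the reach of the argument.
\begin{itemize}
\item {\em Can conglomerability be dropped?}

No, by a classical type of example \citep[see][]{definetti1972, dubins1975}. Let $\Theta$ be uniform on $\{0,1\}$ and $\YY = \{1,2,\ldots\}$. Given $\Theta=1$, let $Y$ be geometric; given $\Theta=0$, let $Y$ have a finitely additive law that vanishes on singletons. Then $\lGamma_y(\{1\}) = 1$ for every $y$, and the bet with $H=\{1\}$ and $\beta = \frac34$ has expectation $-\frac14$.

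\item {\em Can the scrutinizer choose the hypothesis after seeing the data?}

Yes. Given any selection $y \mapsto H_y$, run the same proof with
\[ g(y,\theta) = 1(\theta \in H_y) - \beta \quad \text{and} \quad S = \{y: \lPi_y(H_y) > \beta, \; H_y \neq \TT\}. \]
The statistician's gain is at least $1_{S \times \TT} \, g$, so its lower prevision is non-negative. Restricting to selections with $\lPi_y(H_y) > \beta$ for all $y$ gives invulnerability as redefined in \citet[][Definition~1]{martin2026}.
\end{itemize}

\section{Validity}
\label{S:valid}

The next notion, from \citet{martin2022}, limits how often a false hypothesis receives strong support.

\begin{defn}
\label{def:valid}
Let $E^{H,\alpha} = \{(y,\theta): \lPi_y(H) > 1-\alpha, \; \theta \notin H\}$. The IM is {\em valid} if $\uprob(E^{H,\alpha}) \leq \alpha$ for all $H \subseteq \TT$ and $\alpha \in [0,1]$.
\end{defn}

\begin{prop}[from invulnerability to validity]
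\label{prop:valid}
Every invulnerable IM is valid.
\end{prop}

\begin{proof}
Pointwise, $f^{H,1-\alpha} = \alpha \, 1\{\lPi_y(H) > 1-\alpha\} - 1_{E^{H,\alpha}} \leq \alpha - 1_{E^{H,\alpha}}$. Taking lower previsions gives $0 \leq \alpha - \uprob(E^{H,\alpha})$.
\end{proof}

\begin{prop}[from validity to no sure-loss]
\label{prop:loss}
Every valid IM avoids sure-loss, i.e., $\inf_y \lPi_y(H) \leq \uprob(\Theta \in H)$ for all $H \subseteq \TT$.
\end{prop}

\begin{proof}
There is nothing to prove if the infimum is zero. If $0 \leq \beta < \inf_y \lPi_y(H)$, then $E^{H,1-\beta} = \YY \times H^c$, so validity gives $\beta \leq \lprob(\Theta \in H) \leq \uprob(\Theta \in H)$. Let $\beta$ increase to the infimum.
\end{proof}

This completes the proof of \eqref{eq:chain}. As in the original, Propositions~\ref{prop:valid} and \ref{prop:loss} don't require conglomerability.

An IM is {\em strongly valid} if $\uprob(\bigcup_H E^{H,\alpha}) \leq \alpha$ for all $\alpha$. \citet[][Sec.~4]{martin2026} conjectures that his revised form of invulnerability implies strong validity. It doesn't. Let $Y$ and $\Theta$ be independent and uniform on $\{0,1\}$. The Bayes posterior is uniform, and it's invulnerable in the revised sense by the last remark of Section~\ref{S:inv}. But the false singleton always has posterior probability $\frac12$, so $\bigcup_H E^{H,3/4}$ has probability~1.

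\section{Is Dempster's rule valid?}
\label{S:balance}

\subsection{The construction and its error rate}

Now let $Y$ have a precise distribution $\prob_\theta$ given $\Theta=\theta$. The construction in \citet[][Sec.~5]{martin2023} uses two independent, non-empty random subsets of $\TT$. I write $\Pr$ for their joint law and, as there, take the events involved to be measurable.
\begin{itemize}
\item The data-dependent set $\D_y$, denoted there by $\TT_y(\mathcal{U})$, defines an IM $\lPi_y^{\text{vac}}(H) = \Pr(\D_y \subseteq H)$ that is valid under a vacuous prior \citep{martinliu2013}. With $\pi_y(\theta) = \Pr(\theta \in \D_y)$, its validity at $H = \{\theta\}^c$ reads
\begin{equation}
\label{eq:pvalue}
\prob_\theta\{ \pi_Y(\theta) < t \} \leq t, \quad t \in [0,1].
\end{equation}
\item The prior set $\T$ takes finitely many nested values $T_1 \subset \cdots \subset T_K$, with positive probabilities $m_1,\ldots,m_K$. These are Martin's Assumptions~A1--A2.
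\end{itemize}
The joint upper probability of an event is the supremum of its probabilities over all priors compatible with $\T$. This is the Choquet integral
\begin{equation}
\label{eq:joint}
\uprob(E) = \sum_{k=1}^K m_k \sup_{\theta \in T_k} \prob_\theta\{ (Y,\theta) \in E \}.
\end{equation}
Dempster's rule, which presupposes a positive denominator, gives the IM
\begin{equation}
\label{eq:dempster}
\uPi_y(A) = \frac{\Pr(\D_y \cap \T \cap A \neq \varnothing)}{\Pr(\D_y \cap \T \neq \varnothing)}, \quad A \subseteq \TT.
\end{equation}
In terms of $A = H^c$, the event $E^{H,\alpha}$ is $\{\uPi_Y(A) < \alpha, \, \Theta \in A\}$.

The standard example is the {\em normal model}, where $\prob_\theta = \nm(\theta,1)$ and $\D_y = [y - |U|, y + |U|]$ with $U \sim \nm(0,1)$. There $\pi_y(\theta) = 2\Phi(-|y-\theta|)$, with $\Phi$ the standard normal distribution function, and $\pi_Y(\theta)$ is uniform on $(0,1)$ under $\prob_\theta$.

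\begin{prop}[exact worst case for Dempster's rule]
\label{prop:dempster}
For $\alpha \in (0,1]$, the IM \eqref{eq:dempster} satisfies
\[ \uprob\Bigl( \bigcup_{H \subseteq \TT} E^{H,\alpha} \Bigr) \leq \alpha(1 - \log\alpha). \]
In the normal model, the supremum of $\uprob(E^{H,\alpha})$ over single hypotheses $H$ and finite nested priors equals $\alpha(1-\log\alpha)$, which exceeds $\alpha$ whenever $\alpha < 1$.
\end{prop}

\begin{proof}
Put $q_k = m_k + \cdots + m_K$ and $q_{K+1}=0$. If $\theta \in T_k$, then $\Pr(\theta \in \T) \geq q_k$. So, for every $A \ni \theta$, dropping the denominator in \eqref{eq:dempster} gives
\[ \uPi_y(A) \geq \Pr(\theta \in \D_y \cap \T) \geq q_k \, \pi_y(\theta). \]
Thus $(y,\theta) \in \bigcup_H E^{H,\alpha}$ forces $\pi_y(\theta) < \alpha/q_k$. By \eqref{eq:pvalue} and \eqref{eq:joint},
\begin{equation}
\label{eq:riemann}
\uprob\Bigl( \bigcup_H E^{H,\alpha} \Bigr) \leq \sum_{k=1}^K (q_k - q_{k+1}) \min\Bigl(1, \frac{\alpha}{q_k}\Bigr) \leq \int_0^1 \min\Bigl(1, \frac{\alpha}{u}\Bigr) \, du = \alpha(1-\log\alpha),
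\end{equation}
since the sum is a lower Riemann sum for the integral.

For sharpness in the normal model, fix $K$ and $L>0$, and take
\[ \theta_k = kL, \quad T_k = \RR \setminus \{\theta_{k+1},\ldots,\theta_K\}, \quad m_k = 1/K, \quad H^c = A = \{\theta_1,\ldots,\theta_K\}. \]
A non-degenerate interval meets every $T_k$, so the denominator in \eqref{eq:dempster} is 1. Since $\Pr(\theta_j \in \T) = q_j$, the union bound gives $\uPi_y(A) \leq \sum_j q_j \, \pi_y(\theta_j)$. Substitute $y = \theta_k + Z$ with $Z \sim \nm(0,1)$. As $L \to \infty$, the terms with $j \neq k$ tend to zero, while the $k$th is $q_k$ times the uniform variable $2\Phi(-|Z|)$. By Fatou's lemma,
\[ \liminf_{L \to \infty} \prob_{\theta_k}\{ \uPi_Y(A) < \alpha \} \geq \min(1, \alpha/q_k). \]
As $\theta_k \in T_k \cap A$, it follows from \eqref{eq:joint} that $\liminf_L \uprob(E^{H,\alpha})$ is at least the Riemann sum in \eqref{eq:riemann}. That sum has mesh $1/K$, so it tends to the integral as $K \to \infty$.
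\end{proof}

The function $\alpha(1-\log\alpha)$ is the distribution function of a product of two independent uniforms, familiar from the rule of \citet{fisher1932} for combining p-values. It has been used to calibrate products of IM contours by \citet{martin2023b} and \citet{cella2026}, and the idea of combining a contour with a partial prior and then recalibrating appears in \citet{martin2022} and \citet{hose2022}. What Proposition~\ref{prop:dempster} adds is that Dempster's rule needs this entire correction, even for a single hypothesis fixed in advance.

\subsection{Illustration}

No contrived prior is needed to see validity fail. Take the example in \citet[][Sec.~5.2]{martin2023}: the normal model, with prior masses $0.9$ on $(-\infty,7]$ and $0.1$ on $\RR$. Let $\alpha = 0.05$ and $H^c = A = \{0,8\}$. For $y \leq 7$, the set $\D_y \cap \T$ always contains $y$, so
\[ \uPi_y(A) = 0.9 \, \pi_y(0) + 0.1 \max\{\pi_y(0), \pi_y(8)\}. \]
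This is below $0.05$ throughout $R = (-\infty,-2] \cup [2,7]$. Indeed, for $y \in R$ with $y \leq 4$, it equals $\pi_y(0) \leq 2\Phi(-2) < 0.046$, and for $4 \leq y \leq 7$ it's at most $2\Phi(-4) + 0.2 \, \Phi(-1) < 0.032$. Moreover,
\[ \prob_0(R) = 2\Phi(-2) - \Phi(-7) > 0.045 \quad \text{and} \quad \prob_8(R) \geq \Phi(-1) - \Phi(-6) > 0.158. \]
Using the compatible prior with mass $0.9$ at $0$ and $0.1$ at $8$,
\[ \uprob(E^{H,0.05}) > 0.9 \times 0.045 + 0.1 \times 0.158 = 0.0563 > 0.05. \]
So this IM is not valid, although Assumptions~A1--A2 hold.

The example also locates the gap in the original proof, which asserts that
\[ \uPi_y(A \cap T) \geq \uPi_y^{\text{vac}}(A \cap T) \, \uprob(\Theta \in A) \]
for each value $T$ of $\T$. With $T=\RR$ and $y=7$, the left side is below $0.032$ and the right side is $2\Phi(-1) > 0.31$. The derivation replaces $T' \cap A \cap T$ by $A \cap T$ for every value $T'$ of $\T$ that meets $A \cap T$, but $T'$ can meet that set without containing it.

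\section{Conclusion}
\label{S:discuss}

The chain \eqref{eq:chain} needs no theory of coherent conditioning. A bet that a generalized Bayesian accepts is either riskless or strictly favorable on each of countably many slices, and conglomerability says that such bets can be pooled. Validity and no sure-loss then follow from one inequality each.

Dempster's rule does not belong to the valid class: at the nominal level $0.05$, its worst-case error rate is about $0.20$. Proposition~\ref{prop:dempster} also shows how to use it safely. Choosing $\alpha$ so that $\alpha(1-\log\alpha)$ equals the desired error rate controls errors for all hypotheses at once, and no larger $\alpha$ works for every finite nested prior. For a particular prior, the finite sum in \eqref{eq:riemann} gives a smaller bound. How much more can be gained in a given model by keeping the denominator in \eqref{eq:dempster} is a question I leave open.

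\end{document}
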